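# The Exact Limit of Communication Acceleration via Local Gradient Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Sadiev, Kovalev and Richtárik (2022) showed that $\mathcal O(\kappa^{1/4})$ local gradient steps per round let a primal-dual method solve strongly convex federated problems in the optimal number of rounds. We determine how far this guarantee can be improved. For every condition number $\kappa$ and every number $T$ of local steps, we find the best factor $\theta_T$ by which one round can be guaranteed to shrink the squared primal-dual distance. It is given by a discrete pendulum whose time scale is $\kappa^{1/4}$. A new explicit method attains it. No method does better in high dimension, even with randomness, unlimited memory and unlimited messages.

Over $R$ rounds, the minimax error is exactly $\theta_T^R$ if the losses may be replaced between rounds by others with the same primal-dual solution. The analysis of Sadiev et al. covers this setting. In it, the round complexity is $\Theta((\sqrt\kappa+\kappa/T^2)\log\frac1\varepsilon)$, and both their $\kappa^{1/4}$ local steps and their $\kappa^{3/4}\log\frac1\varepsilon$ gradient evaluations are optimal. For fixed losses, the same limit applies to every Lyapunov function that depends on the losses only through the solution.

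## 1 Introduction

Clients in federated learning save communication by taking several gradient steps between synchronizations. This paper asks exactly how much progress those steps can buy.

### 1.1 Towards the smallest number of local steps

ProxSkip (Mishchenko et al., 2022) needs $\mathcal O(\sqrt\kappa\log\frac1\varepsilon)$ rounds, with $\mathcal O(\kappa^{1/2})$ local steps per round on average. Sadiev et al. (2022) lowered the exponent $1/2$ to $1/3$ and then to $1/4$, by using better local solvers. It is natural to ask whether this sequence continues.

The question needs care. Distributed Nesterov acceleration achieves the same number of rounds with one gradient per round. Its analysis, however, compares values of the same loss across rounds. The two local methods instead make their progress within each round, measured by the distance to the primal-dual solution. We find the exact limit of this second kind of acceleration.

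### 1.2 Problem formulation

We consider $n\ge2$ clients and the problem
$$\min_{x\in\mathbb R^d}\sum_{i=1}^n f_i(x).$$

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex and $L$-smooth, with $\kappa=L/\mu>1$.

Let $x^\star$ be the minimizer and let $y_i^\star=\nabla f_i(x^\star)$, so that $\sum_i y_i^\star=0$. We measure errors by
$$\Delta(x,y)=\|x-x^\star\|^2+\frac1{n\mu L}\sum_{i=1}^n\|y_i-y_i^\star\|^2,\qquad \Delta^k=\Delta(x^k,y^k).$$
Up to scaling and absolute constants, these are the weights used by Sadiev et al.

A *method with schedule* $(T_1,\dots,T_R)$ starts from a given pair $(x^0,y^0)$ with $\sum_i y_i^0=0$. In round $k$, each client adaptively queries the value and gradient of its own loss at $T_k$ arbitrary points. The clients then share everything they know. After round $R$, the method outputs a point $x^R$. Shared randomness is allowed, but the schedule is fixed in advance.

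We allow the losses to be refreshed between rounds.

**Assumption 2.** In round $k$, client $i$ queries a loss $f_i^k$ satisfying Assumption 1. There is one pair $(x^\star,y^\star)$ with $\sum_iy_i^\star=0$ and $\nabla f_i^k(x^\star)=y_i^\star$ for all $i$ and $k$.

Fixed losses are a special case. For $R=1$, the two assumptions coincide.

### 1.3 APDA with Inexact Prox

In iteration $k$, Algorithm 2 of Sadiev et al. runs an inner method $\mathcal M$ on a proximal subproblem, obtains a point $\hat x^k$, and updates the primal and dual variables. Their proof uses the loss in three places:

- the optimality condition at $x^\star$;
- an inequality between the gradients at $\hat x^k$ and $x^\star$;
- the analysis of the $k$-th subproblem.

None of these compares the loss at points from different iterations. Their guarantees therefore hold unchanged under Assumption 2. This observation motivates our model, but our proofs do not depend on it.

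### 1.4 Related Work

The lower bound of $\Omega(\sqrt\kappa\log\frac1\varepsilon)$ rounds is due to Arjevani and Shamir (2015), and Scaman et al. (2017) extended it to networks. For fixed losses, it is matched with $\mathcal O(\sqrt\kappa\log\frac1\varepsilon)$ gradients per client (Nesterov, 2004; Kovalev et al., 2020). With exact local proximal steps, Peaceman–Rachford splitting contracts distances by $\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ (Giselsson and Boyd, 2017; Pathak and Wainwright, 2020). Grudzień et al. (2023) combine inexact proximal steps with client sampling, again using a distance-based Lyapunov function.

On a single machine, the exact minimax distance after $T$ gradients is attained by ITEM (Taylor and Drori, 2023), with a matching lower bound by Drori and Taylor (2022). Upadhyaya et al. (2026) extend this to composite problems with unlimited proximal calls, which here would mean unlimited communication. Our inner potential is modeled on that of ITEM, and our hard function adapts the chain of Drori and Taylor. The new difficulty is that a client knows neither $x^\star$ nor its own gradient there. We handle randomized methods by random rotations, as in Woodworth and Srebro (2016).

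The lemniscate acceleration of Kim et al. (2026) improves on the two-phase gradient-norm solver used by Sadiev et al. Their constant $\varpi$ also appears in Section 5.2. Madden et al. (2021) study changing losses on one machine, and show that heavy-ball momentum can diverge even when the minimizer does not move. Our case $T=1$ parallels the optimality of gradient descent under sector-bound certificates (Lessard and Seiler, 2020).

## 2 Summary of Contributions

**Table 1.** Complexities, omitting constants and a factor $\log\frac1\varepsilon$ in the rounds and gradients.

| Method | Local steps | Rounds | Gradients per client | Under Assumption 2? |
|---|---|---|---|---|
| Distributed Nesterov | $1$ | $\sqrt\kappa$ | $\sqrt\kappa$ | ✗ (Corollary 1) |
| APDA, GD | $\kappa^{1/2}$ | $\sqrt\kappa$ | $\kappa$ | ✓ |
| APDA, FGD + GD | $\kappa^{1/3}$ | $\sqrt\kappa$ | $\kappa^{5/6}$ | ✓ |
| APDA, FGD + FSFOM | $\kappa^{1/4}$ | $\sqrt\kappa$ | $\kappa^{3/4}$ | ✓ |
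| **Algorithm 1** | any $T$ | $\sqrt\kappa+\kappa/T^2$ | $T\sqrt\kappa+\kappa/T$ | ✓ |
| **Lower bound** | any $T$ | $\sqrt\kappa+\kappa/T^2$ | $T\sqrt\kappa+\kappa/T\ge\kappa^{3/4}$ | ✓ |

### 2.1 A new method

Algorithm 1 contracts $\Delta$ by an explicit factor $\theta_T$ in every round (Theorem 1). It works for any $T$ and solves no subproblem.

### 2.2 An exactly matching lower bound

The minimax error is $\prod_k\theta_{T_k}$, with no gap in the constants (Theorem 2). For one round, this is a result about ordinary fixed losses.

### 2.3 Optimal exponents

Under Assumption 2, the exponents $1/4$ and $3/4$ cannot be lowered (Corollary 1). We also find the full limiting trade-off at the scale $T\asymp\kappa^{1/4}$ (Theorem 3).

The first row of Table 1 shows that the multi-round bound cannot hold for all methods on fixed losses. Section 5.3 gives the limits that do hold there.

## 3 From Local Steps to a Pendulum

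### 3.1 A change of coordinates

Put $q=\kappa^{-1/2}$. After dividing the losses and the dual variables by $\sqrt{\mu L}$, we assume from now on that $\mu=q$ and $L=1/q$. For a loss $f$, define
$$a(z)=z-q\nabla f(z),\qquad b(z)=\nabla f(z)-qz.$$
These behave like a point and a subgradient of a convex function (Lemma 1). Each client will estimate $a^\star=a(x^\star)$ and $b^\star=b(x^\star)$.

### 3.2 Local steps lower an angle

We measure the errors $\alpha,\beta$ of these two estimates by
$$\|\alpha\|^2+\|\beta\|^2-2\cos\varphi\,\langle\alpha,\beta\rangle.$$
Suppose the estimates are $x-qy_i$ and $y_i-qx$, with $\sum_iy_i=0$. The terms $\langle x-x^\star,y_i-y_i^\star\rangle$ sum to zero, so the average of this form over the clients is
$$(1+q^2+2q\cos\varphi)\,\Delta(x,y).\tag{1}$$
Our local steps lower $\varphi$ while keeping the form below its initial value. Communication turns this gain into a smaller $\Delta$, after which the angle can be reset.

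### 3.3 The discrete pendulum

A *swing of length* $T$ is a sequence $\pi>\varphi_0>\varphi_1>\dots>\varphi_T>0$ with
$$1-\cos(\varphi_{t-1}-\varphi_t)=q(\cos\varphi_t-\cos\varphi_0),\qquad t=1,\dots,T.\tag{2}$$
This is a discrete energy balance for a pendulum released from rest at angle $\varphi_0$ under gravity $q$. We write
$$c_t=\cos\varphi_t,\quad s_t=\sin\varphi_t,\quad \delta_t=\varphi_{t-1}-\varphi_t,\quad \bar\varphi_t=\tfrac12(\varphi_{t-1}+\varphi_t),$$
$$w_t=c_t-c_0,\qquad N_t=1+q^2+2qc_t,\qquad \omega_t=\frac{(1-c_t)(1-q)^2}{2N_t}.$$
Equation (2) is quadratic in $\tan(\delta_t/2)$, and its unique positive root is
$$\tan\frac{\delta_t}2=\frac{qs_{t-1}+\sqrt{q^2s_{t-1}^2+qw_{t-1}\,(2+qc_{t-1}+qc_0)}}{2+qc_{t-1}+qc_0}.\tag{3}$$
Thus $\varphi_0$ determines the swing. Swings of every length exist (Lemma 3). Define
$$\boxed{\ \theta_T=\inf_{\text{swings of length }T}\ \frac{1+q^2+2q\cos\varphi_0}{1+q^2+2q\cos\varphi_T}\ }$$

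## 4 The Pendulum Method (Algorithm 1)

**Algorithm 1.** The input is $(x^0,y^0)$ with $\sum_iy_i^0=0$. Round $k$ uses a swing of length $T=T_k$.

1. Each client $i$ sets $A_0=x^{k-1}-qy_i^{k-1}$, $B_0=y_i^{k-1}-qx^{k-1}$ and $a_0=0$.
2. For $t=1,\dots,T$, it computes
$$z_t=\frac1{1-q^2}\left(\frac{w_{t-1}}{w_t}a_{t-1}+\Big(1-\frac{w_{t-1}}{w_t}\Big)A_{t-1}+qB_{t-1}\right),$$
$$a_t=z_t-q\nabla f_i^k(z_t),\qquad b_t=\nabla f_i^k(z_t)-qz_t,\qquad \xi_t=\frac{b_t-B_{t-1}}{s_t},$$
$$A_t=A_{t-1}-\xi_t\sin\delta_t,\qquad B_t=B_{t-1}+(s_t-s_{t-1})\xi_t.$$
3. It sets $u_i=\frac{A_T+B_T}{1-q}$ and $v_i=\frac{A_T-B_T}{1+q}$, and sends
$$\hat x_i=\omega_Tu_i+(1-\omega_T)v_i,\qquad \hat y_i=\omega_Tu_i-(1-\omega_T)v_i.$$
4. The new iterates are $x^k=\frac1n\sum_j\hat x_j$ and $y_i^k=\hat y_i-\frac1n\sum_j\hat y_j$.

**Theorem 1.** *Let Assumption 2 hold. Every round of Algorithm 1 satisfies*
$$\Delta^k\le\frac{N_0}{N_T}\,\Delta^{k-1}.$$

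The proof is in Appendix A. There we also obtain the same factor for $\min_x G(x)+F(x)$, with $G$ smooth and strongly convex and $F$ proper, closed and convex, using one prox of $F$ per round.

## 5 No Method Contracts Faster

### 5.1 The exact minimax error

**Theorem 2.** *For every $n\ge2$, every $\kappa>1$ and every schedule,*
$$\sup_{d}\ \inf_{\text{methods}}\ \sup_{\text{losses}}\ \mathbb E\|x^R-x^\star\|^2=\prod_{k=1}^R\theta_{T_k},$$
*where the losses range over those satisfying Assumption 2 and $\Delta^0\le1$. The infimum defining $\theta_T$ is attained, so Algorithm 1 with optimal swings achieves this value.*

The proof is in Appendix B. It also shows that an optimal release angle can be found by solving one scalar equation (Lemma 4).

### 5.2 The exponents 1/4 and 3/4 are optimal

Let $\Phi(\tau)$ be the largest height that a unit pendulum, released from rest, can have lost at time $\tau$:
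$$\Phi(\tau)=\max\{\cos\varphi(\tau)-\cos\varphi(0):\ \ddot\varphi=-\sin\varphi,\ \dot\varphi(0)=0\}.$$

**Theorem 3.**

*(i) We have $\theta_1=\big(\frac{\kappa-1}{\kappa+1}\big)^2$ and $\lim_{T\to\infty}\theta_T=\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^2$. No finite $T$ attains this limit.*

*(ii) For $\kappa\ge4$ and all $T\ge1$,*
$$\frac13\min\Big\{\frac{T^2}\kappa,\frac1{\sqrt\kappa}\Big\}\le\log\frac1{\theta_T}\le16\min\Big\{\frac{T^2}\kappa,\frac1{\sqrt\kappa}\Big\}.$$

*(iii) If $\kappa\to\infty$ and $T/\kappa^{1/4}\to\tau\in(0,\infty)$, then $\sqrt\kappa\,\log(1/\theta_T)\to2\Phi(\tau)$.*

The proof is in Appendix C. By (i), $\theta_T$ interpolates between the rates of gradient descent and Peaceman–Rachford splitting.

**Corollary 1.** *Let $\kappa\ge4$ and $\varepsilon\le\frac12$. If a method guarantees $\mathbb E\|x^R-x^\star\|^2\le\varepsilon\Delta^0$ under Assumption 2 in every dimension, then*
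$$R\ge\frac{\sqrt\kappa}{16}\log\frac1\varepsilon,\qquad \sum_{k=1}^RT_k\ge\frac{\kappa^{3/4}}{16}\log\frac1\varepsilon.$$
*With $T$ local steps per round, the optimal number of rounds is*
$$\left\lceil\frac{\log(1/\varepsilon)}{\log(1/\theta_T)}\right\rceil=\Theta\left(\Big(\sqrt\kappa+\frac\kappa{T^2}\Big)\log\frac1\varepsilon\right).$$

*Proof.* Theorem 2 requires $\sum_k\log(1/\theta_{T_k})\ge\log(1/\varepsilon)$, and this condition also suffices. Now use Theorem 3(ii) and $\min\{T^2/\kappa,\kappa^{-1/2}\}\le T\kappa^{-3/4}$. ∎

Only the constants of Sadiev et al. can therefore be improved in this setting. For large $\kappa$, their formal theorem certifies a factor of about $1-\frac1{8\sqrt\kappa}$ on the complete graph, using about $8.46\,\kappa^{1/4}$ local steps.

A pendulum released horizontally reaches the bottom at time $\varpi/\sqrt2\approx1.854$, where $\varpi$ is the lemniscate constant. Hence about $1.854\,\kappa^{1/4}$ steps already give $\theta_T\le1-\frac{2-o(1)}{\sqrt\kappa}$. This is a sixteenfold reduction in the certified number of rounds, with under a quarter of the local work per round.

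### 5.3 Consequences for fixed losses

**Corollary 2.** *Consider a method with $T$ local steps per round, an arbitrary state $Z$ and an output $x(Z)$. Suppose that a function $V(Z,x^\star,y^\star)$ satisfies*
$$\|x(Z)-x^\star\|^2\le V(Z,x^\star,y^\star),\qquad V(Z^0,x^\star,y^\star)\le C\Delta^0.$$
*Suppose also that, from every state and for all losses satisfying Assumption 1, one round gives*
$$\mathbb E\,V(Z^+,x^\star,y^\star)\le\theta\,V(Z,x^\star,y^\star).$$
*If $C$ and $\theta$ do not depend on $d$, then $\theta\ge\theta_T$.*

*Proof.* Refreshing the losses leaves $V$ unchanged, so the one-round inequality can be iterated under Assumption 2. Theorem 2 gives $\theta_T^R\le C\theta^R$ for every $R$. ∎

**Remark.** For APDA with Inexact Prox itself, a different analysis cannot lower the exponent when $\mathcal M$ is a fixed-step method, as all three proposed choices are. Take $f_i(x)=\frac\lambda2x^2$, a common starting point and $y^0=0$. For any parameters, the dual iterates stay zero and $x^{k+1}=p(\lambda)x^k$, where $\deg p\le T+1$ and $p(0)=1$. For $\kappa\ge4$, the classical Chebyshev bound gives some $\lambda\in[\mu,L]$ with
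$$|p(\lambda)|\ge\frac1{\cosh\big((T+1)\log\frac{1+q}{1-q}\big)}\ge e^{-3(T+1)^2/\kappa}.$$

# Appendix

## A Analysis of the Pendulum Method (Algorithm 1)

Throughout, let $Q_t(\alpha,\beta)=\|\alpha\|^2+\|\beta\|^2-2c_t\langle\alpha,\beta\rangle$.

### A.1 Two lemmas

The first lemma rewrites the standard inequality for smooth convex functions.

**Lemma 1.** *Let $f$ be $q$-strongly convex and $1/q$-smooth, and put*
$$h(z)=(1-q^2)\big(f(z)-\tfrac q2\|z\|^2\big)-\tfrac q2\|b(z)\|^2.$$
*Then $h(z')\ge h(z)+\langle b(z),a(z')-a(z)\rangle$ for all $z,z'$.*

*Proof.* The function $\tilde f=f-\frac q2\|\cdot\|^2$ is convex and $\frac{1-q^2}q$-smooth, with gradient $b$. By Nesterov (2004, Theorem 2.1.5),
$$\tilde f(z')\ge\tilde f(z)+\langle b(z),z'-z\rangle+\frac q{2(1-q^2)}\|b(z')-b(z)\|^2.$$
Multiply by $1-q^2$, and substitute $(1-q^2)z=a(z)+qb(z)$ at both points. ∎

The second lemma is an identity that drives both the upper and the lower bound.

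**Lemma 2.** *For every swing and all vectors $\alpha,\beta,\xi$,*
$$Q_{t-1}(\alpha,\beta)-Q_t\big(\alpha-\xi\sin\delta_t,\ \beta+(s_t-s_{t-1})\xi\big)=2\big\langle\beta+s_t\xi,\ (w_t-w_{t-1})\alpha-qw_ts_t\xi\big\rangle.$$

*Proof.* Write $c=c_t$, $s=s_t$, $S=\sin\delta_t$, $r=s_t-s_{t-1}$ and $C=1-\cos\delta_t$. By (2), $C=qw_t$. The addition formulas give
$$r=sC-cS,\qquad w_t-w_{t-1}=cC+sS.$$
The left-hand side of the claim expands to
$$2(w_t-w_{t-1})\langle\alpha,\beta\rangle+2(S+cr)\langle\alpha,\xi\rangle-2(r+cS)\langle\beta,\xi\rangle-(S^2+r^2+2cSr)\|\xi\|^2.$$
Here $S+cr=s(w_t-w_{t-1})$ and $r+cS=sC$. Moreover, $S^2+r^2+2cSr=s^2(C^2+S^2)=2s^2C$. These are the coefficients on the right-hand side. ∎

### A.2 Proof of Theorem 1

**Showing that the local steps do not increase the form.** Fix a client and a round. Put $D_0=0$, and for $t\ge1$ put
$$D_t=h(z_t)-h(x^\star)-\langle b^\star,a_t-a^\star\rangle.$$
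Lemma 1 gives
$$0\le D_t\le\langle b_t-b^\star,a_t-a^\star\rangle,\qquad D_t-D_{t-1}\le\langle b_t-b^\star,a_t-a_{t-1}\rangle\quad(t\ge2).$$
Add the two upper bounds with weights $w_t-w_{t-1}$ and $w_{t-1}$. Since $w_0=0$, for every $t\ge1$ we obtain
$$w_tD_t-w_{t-1}D_{t-1}\le\big\langle b_t-b^\star,\ w_ta_t-w_{t-1}a_{t-1}-(w_t-w_{t-1})a^\star\big\rangle.\tag{4}$$
The identity $a_t+qb_t=(1-q^2)z_t$ and the choice of $z_t$ give
$$w_ta_t-w_{t-1}a_{t-1}=(w_t-w_{t-1})A_{t-1}-qw_ts_t\xi_t.$$
So the right-hand side of (4) is the inner product in Lemma 2, with $\alpha=A_{t-1}-a^\star$, $\beta=B_{t-1}-b^\star$ and $\xi=\xi_t$. Consequently, $Q_t(A_t-a^\star,B_t-b^\star)+2w_tD_t$ is nonincreasing in $t$. As $D_T\ge0$,
$$Q_T(A_T-a^\star,B_T-b^\star)\le Q_0(A_0-a^\star,B_0-b^\star).\tag{5}$$

**Showing that communication contracts $\Delta$.** Let $\tilde u_i=u_i-(x^\star+y_i^\star)$ and $\tilde v_i=v_i-(x^\star-y_i^\star)$. We have
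$$Q_t(\alpha,\beta)=\tfrac{1-c_t}2\|\alpha+\beta\|^2+\tfrac{1+c_t}2\|\alpha-\beta\|^2,\qquad 1-\omega_t=\frac{(1+c_t)(1+q)^2}{2N_t}.$$
Hence the left-hand side of (5) equals $N_T\big(\omega_T\|\tilde u_i\|^2+(1-\omega_T)\|\tilde v_i\|^2\big)$. By (1), the right-hand side averages to $N_0\Delta^{k-1}$.

Give $(\mathbb R^d)^n$ the squared norm $\frac1n\sum_i\|\cdot\|^2$, and let $\Pi$ be the orthogonal projection that averages over clients. Step 4 gives
$$x^k-x^\star=\Pi\big(\omega_T\tilde u+(1-\omega_T)\tilde v\big),\qquad y^k-y^\star=(I-\Pi)\big(\omega_T\tilde u-(1-\omega_T)\tilde v\big).$$
By convexity of the squared norm and Pythagoras' theorem,
$$\Delta^k\le\omega_T\|\tilde u\|^2+(1-\omega_T)\|\tilde v\|^2\le\frac{N_0}{N_T}\Delta^{k-1}.\qquad∎$$

### A.3 General composite problems

For $\min G+F$, run Step 2 on $G$, using the same swing in every round. Keep the state as $u=\frac{A+B}{1-q}$ and $v=\frac{A-B}{1+q}$. Let $u^\star=x^\star+\nabla G(x^\star)$, $v^\star=x^\star-\nabla G(x^\star)$ and
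$$P_t(u,v)=\omega_t\|u-u^\star\|^2+(1-\omega_t)\|v-v^\star\|^2.$$
Inequality (5) holds from any start. It says that $N_TP_T$ after the local steps is at most $N_0P_0$ before them.

Since $\omega_T<\omega_0$, we may end the round with the convex combination
$$u^+=\frac{\omega_T}{\omega_0}u+\Big(1-\frac{\omega_T}{\omega_0}\Big)\big(2\operatorname{prox}_F(v)-v\big).$$
The map $2\operatorname{prox}_F-I$ is nonexpansive and sends $v^\star$ to $u^\star$. Therefore $P_0(u^+,v)\le P_T(u,v)$, and $P_0$ contracts by $N_0/N_T$ per round.

## B Analysis of the Lower Bound

### B.1 Three lemmas

We first describe the family of swings.

**Lemma 3.** *For every $T$, there is $\underline\varphi\in[0,\pi)$ such that each $\varphi_0\in(\underline\varphi,\pi)$ starts a swing of length $T$, depending continuously on $\varphi_0$. Moreover:*

*(i) as $\varphi_0\uparrow\pi$, all the angles tend to $\pi$;*

*(ii) if $\underline\varphi>0$ and $\varphi_0\downarrow\underline\varphi$, then $\varphi_T\to0$ and the other angles have limits in $(0,\pi)$;*

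*(iii) every swing satisfies $\sin\delta_t\ge q(s_{t-1}+s_t)$.*

*Proof.* Formula (3) defines $\delta_t$ continuously on the closed triangle $0\le\varphi_{t-1}\le\varphi_0\le\pi$. It vanishes only at $(0,0)$ and $(\pi,\pi)$. Thus the set of angles that start a swing is open, it contains a left neighborhood of $\pi$, and (i) holds. Let $(\underline\varphi,\pi)$ be the corresponding connected component.

If $\underline\varphi>0$, the angles converge as $\varphi_0\downarrow\underline\varphi$. Their limits are nonnegative and strictly decreasing. They do not form a swing, so the last one is zero. This proves (ii).

For (iii), equation (2) gives
$$2\sin^2\tfrac{\delta_t}2\ge q(c_t-c_{t-1})=2q\sin\bar\varphi_t\sin\tfrac{\delta_t}2.$$
Multiply by $\cot(\delta_t/2)$. ∎

Next we construct the part of the solution that one round reveals. Given a swing, choose any $\lambda_T>0$, and define $\lambda_{T-1},\dots,\lambda_1>0$ by
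$$\lambda_t^2s_{t-1}(\sin\delta_t-qs_t)=\lambda_{t+1}^2s_{t+1}\sin\delta_{t+1}.\tag{6}$$
This is possible by Lemma 3(iii). Define $\alpha,\beta,\gamma,X,Y\in\mathbb R^T$ by
$$\alpha_t=-\lambda_t\sin\delta_t,\quad \beta_t=\lambda_t(s_t-s_{t-1}),\quad \gamma_t=\lambda_ts_t,\quad X=\frac{\alpha+q\beta}{1-q^2},\quad Y=\frac{\beta+q\alpha}{1-q^2}.$$
Then $\alpha=X-qY$, $\beta=Y-qX$ and $\gamma_t(\gamma_t-\beta_t)>0$.

Put $m_t=(\gamma_t-\beta_t)(-\alpha_t-q\gamma_t)>0$ for $t\ge1$, and $m_0=-\alpha_1\gamma_1$. By (6), for $t=1,\dots,T$,
$$m_{t-1}=-\alpha_t\gamma_t,\qquad m_t-m_{t-1}=\alpha_t\beta_t-q\gamma_t(\gamma_t-\beta_t).\tag{7}$$
We call the swing *balanced* if $\langle X,Y\rangle=0$.

**Lemma 4.** *A balanced swing of every length exists. For such a swing, with $\bar\theta=N_0/N_T$,*
$$\frac{m_T}q=\frac{\bar\theta}{1-\bar\theta}\big(\|X\|^2+\|Y\|^2\big).\tag{8}$$

*Proof.* **Showing existence.** Take $\lambda_T=1$, and put $\zeta_t=-\beta_t/\alpha_t=-\cos\bar\varphi_t/\cos(\delta_t/2)$. Then
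$$(1-q^2)^2\langle X,Y\rangle=\sum_{t=1}^T\alpha_t^2(1-q\zeta_t)(q-\zeta_t).$$
As $\varphi_0\uparrow\pi$, every $\zeta_t$ tends to $1$, so the sum is eventually negative.

If $\underline\varphi=0$, take $\varphi_0=\pi/2$. Then every $\zeta_t$ is negative, so the sum is positive.

If $\underline\varphi>0$, let $\varphi_0\downarrow\underline\varphi$, so that $s_T\to0$. The coefficient of $\lambda_t^2$ in (6) is at least $qs_{t-1}^2$, which stays away from zero. Hence $\lambda_t\to0$ for all $t<T$. Also $\zeta_T\to-1$, and $\alpha_T$ has a nonzero limit. The sum is again eventually positive.

In both cases, the intermediate value theorem gives a balanced swing.

**Showing (8).** Apply Lemma 2 to the scalars $(-\alpha_t,-\beta_t,\lambda_t)$. Both arguments of $Q_t$ vanish, so
$$Q_{t-1}(\alpha_t,\beta_t)=2w_tm_t+2w_{t-1}\alpha_t(\gamma_t-\beta_t).$$
Adding $2w_{t-1}\alpha_t\beta_t$ and using (7), we get
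$$Q_0(\alpha_t,\beta_t)=2w_tm_t-2w_{t-1}m_{t-1}.$$
Summing over $t$ gives $Q_0(\alpha,\beta)=2w_Tm_T$. Since $X\perp Y$, the left-hand side equals $N_0(\|X\|^2+\|Y\|^2)$. It remains to use $2qw_T=N_T-N_0$. ∎

We now build the hard function from a balanced swing. Identify $\mathbb R^T$ with the span of orthonormal vectors $e_1,\dots,e_T\in\mathbb R^d$. Let $X',Y'$ be orthogonal to each other and to this span, with
$$E:=\|X'\|^2+\|Y'\|^2<m_T/q.\tag{9}$$
These two vectors are the part of the solution that stays hidden. Put
$$\eta=\frac{m_T-qE}T,\qquad a^\star=\alpha+X'-qY',\qquad b^\star=\beta+Y'-qX'.$$
Define slopes and offsets by
$$\sigma_t=\sum_{j<t}\beta_je_j+\gamma_te_t\ \ (t\le T),\qquad \sigma_{T+1}=b^\star,\qquad o_t=\sum_{j<t}\big(q\gamma_j(\gamma_j-\beta_j)+\eta\big).$$
With $\Lambda=2\max_t\|\sigma_t\|$, let
$$\ell_0(a)=\Lambda(\|a\|-2\|a^\star\|),\qquad \ell_t(a)=\langle\sigma_t,a\rangle-o_t,\qquad H_t=\max_{0\le j\le t}\ell_j.$$
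The radial piece $\ell_0$ will make very large queries useless. Finally, set
$$g_t(x)=\frac q2\|x\|^2+\frac1{1-q^2}\min_a\Big\{H_t(a)+\frac1{2q}\|a-(1-q^2)x\|^2\Big\},\qquad g=g_{T+1}.\tag{10}$$
For $t\le T$, the function $g_t$ is determined by $e_1,\dots,e_t$ and by scalars that do not depend on the embedding in $\mathbb R^d$.

**Lemma 5.** *The function $g$ is $q$-strongly convex and $1/q$-smooth, and $\nabla g(X+X')=Y+Y'$. Let $\rho=(4\|a^\star\|+q\Lambda)/(1-q^2)$ and $1\le t\le T$. Then $g$ and $g_t$ have the same value and gradient at $x$ whenever*
$$\|x\|\ge\rho\qquad\text{or}\qquad\max_{j>t}|\langle\sigma_j-\sigma_t,x\rangle|\le\eta.\tag{11}$$

*Proof.* The minimum in (10) is a Moreau envelope evaluated at $(1-q^2)x$. So the second term of $g_t$ is convex and $\frac{1-q^2}q$-smooth, which gives the first claim. If $a$ is the minimizer, then
$$\nabla g_t(x)=qx+\frac{(1-q^2)x-a}q.$$

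**Showing that $\nabla g(X+X')=Y+Y'$.** For $1\le t\le T$, equation (7) gives
$$\begin{aligned}\ell_{T+1}(a^\star)-\ell_t(a^\star)&=-\alpha_t\gamma_t+\sum_{j=t}^T\big(\alpha_j\beta_j-q\gamma_j(\gamma_j-\beta_j)-\eta\big)-qE\\&=m_T-qE-(T+1-t)\eta\ \ge\ 0.\end{aligned}$$
Also $\ell_0(a^\star)=-\Lambda\|a^\star\|\le\ell_1(a^\star)$. Hence $b^\star\in\partial H_{T+1}(a^\star)$. Since $(1-q^2)(X+X')=a^\star+qb^\star$, the minimizer at $X+X'$ is $a^\star$. The gradient there is $q(X+X')+b^\star=Y+Y'$.

**Showing that the later pieces stay hidden.** Let $a$ be the minimizer for $g_t(x)$. It suffices to prove $\ell_j(a)\le H_t(a)$ for all $j>t$. Indeed, $H_{T+1}\ge H_t$ everywhere, so $a$ is then also the minimizer for $g(x)$, with the same value.

Suppose $\|x\|\ge\rho$. Since $H_t$ is $\Lambda$-Lipschitz, we have $\|a\|\ge(1-q^2)\|x\|-q\Lambda\ge4\|a^\star\|$. Thus $\ell_0(a)\ge\frac\Lambda2\|a\|\ge\ell_j(a)$.

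Suppose instead that the second condition in (11) holds. By optimality, there is a probability vector $(p_0,\dots,p_t)$ with
$$(1-q^2)x-a=qp_0\Lambda\frac a{\|a\|}+q\sum_{l=1}^tp_l\sigma_l.$$
The radial term is absent if $a=0$, because $\ell_0(0)<\ell_1(0)$. In either case,
$$a=\nu\Big((1-q^2)x-q\sum_{l=1}^tp_l\sigma_l\Big)\quad\text{for some }\nu\in(0,1].$$
For $j>t$, the vector $\sigma_j-\sigma_t$ is orthogonal to $\sigma_1,\dots,\sigma_{t-1}$. Its inner product with $\sigma_t$ is $-\gamma_t(\gamma_t-\beta_t)<0$. Therefore
$$\ell_j(a)-\ell_t(a)\le\eta+q\gamma_t(\gamma_t-\beta_t)-(o_{t+1}-o_t)=0.\qquad∎$$

### B.2 Proof of Theorem 2

Theorem 1 gives the upper bound. For the lower bound, translating $x$ and adding linear terms to the losses lets us assume that $x^0=0$ and $y^0=0$.

**Constructing the solution.** For each $k$, take a balanced swing of length $T_k$, with ratio $\bar\theta_k$. Fix $\hat\theta_k\in(0,\bar\theta_k)$, and put $E_0=1$ and $E_k=\hat\theta_kE_{k-1}$. Consider the space
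$$\mathbb R^{d_0}=\mathcal B_1\oplus\dots\oplus\mathcal B_R\oplus\mathbb Re_\infty,\qquad\mathcal B_k=\mathbb R^{T_k+1},$$
where $e_\infty$ is a unit vector. Place the vectors $X_k,Y_k$ of the $k$-th swing in the first $T_k$ coordinates of $\mathcal B_k$. Choose their scale so that $\|X_k\|^2+\|Y_k\|^2=E_{k-1}-E_k$. Set
$$\bar x=\sum_kX_k+\sqrt{E_R}\,e_\infty,\qquad\bar y=\sum_kY_k.$$
Let $X_k',Y_k'$ be the components of $\bar x,\bar y$ beyond $\mathcal B_k$. They are orthogonal, and their squared norms sum to $E_k$. By (8) and $\hat\theta_k<\bar\theta_k$, they satisfy (9).

Define an orthogonal map $J$ as follows. In each block with $Y_k\ne0$, it rotates the plane spanned by $Y_k$ and the last coordinate through $2\pi/n$. It fixes every vector orthogonal to these planes. Thus $J$ preserves the blocks, and $\sum_{i=1}^nJ^i\bar y=0$. Because the swings are balanced, $J\bar x=\bar x$.

Let $U$ be a uniformly random $d\times d_0$ matrix with orthonormal columns, and put
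$$U_i=UJ^i,\qquad x^\star=U\bar x=U_i\bar x,\qquad y_i^\star=U_i\bar y.$$
Each $U_i$ is uniformly distributed. Moreover, $\sum_iy_i^\star=0$ and $\Delta^0=1$.

**Constructing the losses.** Let $g^{i,k}$ be the function $g$ of Lemma 5 for the $k$-th swing. We take $e_1,\dots,e_{T_k}$ to be the $U_i$-images of the first $T_k$ basis vectors of $\mathcal B_k$, and we take the hidden vectors to be $U_iX_k'$ and $U_iY_k'$. Define
$$f_i^k(x)=g^{i,k}\Big(x-U_i\sum_{j<k}X_j\Big)+\Big\langle U_i\sum_{j<k}Y_j,\ x\Big\rangle.$$
Lemma 5 gives $\nabla f_i^k(x^\star)=y_i^\star$. Thus Assumption 2 holds for every $U$.

**Showing that each query reveals only one direction.** Fix a method. Consider a *truncated run* with the same random seed, in which the $t$-th query of client $i$ in round $k$ is answered using $g_t^{i,k}$ in place of $g^{i,k}$.

In this run, all answers from earlier rounds are determined by the seed and by $U$ restricted to $\mathcal B_1,\dots,\mathcal B_{k-1}$. Since $J$ preserves the blocks, that restriction is determined by the same restriction of $U_i$. Hence the shifted query $x$ passed to $g_t^{i,k}$ is a function of:

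- the seed;
- $U_i$ restricted to the earlier blocks;
- the vectors $e_1,\dots,e_{t-1}$ of this client and round.

Condition on these. For $j>t$, the vector $\sigma_j-\sigma_t$ is the $U_i$-image of a fixed vector supported on the remaining coordinates. It is therefore uniform on a sphere of radius at most $\Lambda$, in a subspace of dimension at least $d-d_0$. By Chebyshev's inequality, (11) fails with probability at most
$$\frac{T_k\Lambda^2\rho^2}{\eta^2(d-d_0)}.$$
The numbers $\Lambda,\rho,\eta$ depend on $k$, but not on $d$, $U$ or the method.

By a union bound, (11) holds at all queries of the truncated run with probability at least $1-C/(d-d_0)$. Here $C$ is independent of $d$ and of the method. On this event, Lemma 5 and induction over the queries show that the true run equals the truncated run.

**Bounding the final error.** In the truncated run, the vector $\tilde x=x^R-U\sum_kX_k$ depends only on the seed and on $U$ restricted to $\mathcal B_1,\dots,\mathcal B_R$. Comparing with the distance from $\sqrt{E_R}\,Ue_\infty$ to the line through $\tilde x$, we get
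$$\|x^R-x^\star\|^2=\big\|\tilde x-\sqrt{E_R}\,Ue_\infty\big\|^2\ge E_R\Big(1-\big\langle Ue_\infty,\tilde x/\|\tilde x\|\big\rangle^2\Big),$$
where $\tilde x/\|\tilde x\|$ is read as zero if $\tilde x=0$. The right-hand side lies in $[0,E_R]$, and its expectation is at least $E_R(1-\frac1{d-d_0})$. So the true run satisfies
$$\mathbb E\|x^R-x^\star\|^2\ge E_R\Big(1-\frac{C+1}{d-d_0}\Big).$$
This expectation includes $U$, so the same bound holds for some fixed $U$.

Let $d\to\infty$, and then let $\hat\theta_k\uparrow\bar\theta_k$. The minimax error is at least $\prod_k\bar\theta_k\ge\prod_k\theta_{T_k}$. The upper bound forces equality throughout. In particular, every balanced swing of length $T$ attains $\theta_T$. ∎

## C Proof of Theorem 3

Let $W$ be the supremum of $w_T$ over swings of length $T$. Since $N_T-N_0=2qw_T$ and $(1-q)^2<N_t<(1+q)^2$,
$$\frac{2qW}{(1+q)^2}\le\log\frac1{\theta_T}\le\frac{2qW}{(1-q)^2}.\tag{12}$$
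If an angle $\psi\in(0,\pi)$ starts no swing of length $T$, then $\underline\varphi\ge\psi$. In that case, Lemma 3(ii) gives
$$W\ge1-\cos\psi.\tag{13}$$
Finally, put $\chi_t=\sqrt{2qw_t}$. For $t\ge1$, equation (2) gives
$$\chi_t=2\sin(\delta_t/2),\qquad w_t-w_{t-1}=\chi_t\sin\bar\varphi_t.\tag{14}$$

**(i) The two extremes.** The angles $\varphi_0=\frac\pi2+2\arctan q$ and $\varphi_1=\frac\pi2$ satisfy (2). They give $\zeta_1=q$, so this swing is balanced and hence optimal. Its ratio is $\big(\frac{1-q^2}{1+q^2}\big)^2$.

For every $T$, the infimum is attained, so $\theta_T>\big(\frac{1-q}{1+q}\big)^2$. Along a swing, $\delta_t\ge\delta_1>0$. A fixed release angle therefore starts no swing once $T$ is large enough, and so $\underline\varphi\to\pi$. By Lemma 3(ii),
$$\theta_T\le\frac{1+q^2+2q\cos\underline\varphi}{(1+q)^2}\longrightarrow\Big(\frac{1-q}{1+q}\Big)^2.$$

**(ii) The order of the rate.** Summing (14) gives $w_T\le T\sqrt{2qw_T}$. Also $w_T\le2$. Hence $W\le2\min\{qT^2,1\}$.

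For the other direction, consider $\varphi_0=\pi/2$. If it starts no swing, then $W\ge1$ by (13). If it starts a swing with $w_T>\frac12$, then $W>\frac12$. Otherwise $\sin\bar\varphi_t\ge\sqrt3/2$ for every $t$, and
$$\sqrt{w_t}-\sqrt{w_{t-1}}\ge\frac{w_t-w_{t-1}}{2\sqrt{w_t}}\ge\frac{\sqrt{6q}}4.$$
In all cases, $W\ge\frac38\min\{qT^2,1\}$. Now apply (12) with $q\le\frac12$.

**(iii) The continuous limit.** By (12), it suffices to prove $W\to\Phi(\tau)$.

Equation (14) gives $\chi_t^2-\chi_{t-1}^2=2q\chi_t\sin\bar\varphi_t$. Consequently $0\le\chi_t-\chi_{t-1}\le2q$, and
$$\chi_t-\chi_{t-1}=q\sin\bar\varphi_t+\frac{(\chi_t-\chi_{t-1})^2}{2\chi_t}.$$
The last term is at most $(\chi_t-\chi_{t-1})\min\{1,q/\chi_t\}$. Its sum over $t$ is therefore at most
$$\int_0^{2qT}\min\{1,q/\chi\}\,d\chi=q(1+\log2T).$$
Since $T=\mathcal O(q^{-1/2})$, we have $\chi_t=\mathcal O(\sqrt q)$ and $\delta_t=\chi_t+\mathcal O(q^{3/2})$. Thus, uniformly over swings and $t\le T$,
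$$\varphi_t=\varphi_0-\sqrt q\sum_{j=1}^t\frac{\delta_j}{\sqrt q},\qquad \frac{\delta_t}{\sqrt q}=\sqrt q\sum_{j=1}^t\sin\varphi_{j-1}+\mathcal O\Big(\sqrt q\log\frac1q\Big).$$
Let $\varphi(\cdot)$ be the continuous pendulum released from $\varphi_0$. The pair $(\varphi,-\dot\varphi)$, sampled at times $t\sqrt q$, satisfies the same two relations up to $\mathcal O(\sqrt q)$. The discrete Grönwall inequality gives $\varphi_T-\varphi(\tau)\to0$, uniformly over swings. Hence $\limsup W\le\Phi(\tau)$.

Conversely, fix $\psi\in(0,\pi)$, and let $\varphi(\cdot)$ be released from $\psi$. If $\psi$ starts a swing, then $W\ge\cos\varphi(\tau)-\cos\psi-o(1)$. If it does not, (13) gives the same inequality. Taking the supremum over $\psi$ yields $\liminf W\ge\Phi(\tau)$. ∎
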